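# Stability of Single-Class Networks with Erlang Service and Hybrid Abandonment Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider open single-class networks of first-come-first-served queues with Poisson arrivals, Erlang service, Bernoulli routing and unlimited waiting room. If waiting jobs abandon at a positive exponential rate at every station, the network is always stable. If they abandon nowhere, the traffic equations decide stability.

We prove that when jobs abandon at some stations only, positive recurrence is undecidable. This holds even for one fixed set of stations whose routing probabilities depend on a single rational parameter. Consequently, no algorithm approximates the critical arrival rate of all such networks within a constant factor.

The proof rests on a seven-station cell whose output falls sharply as its input rises. The same cell gives a transient network with 21 stations that is stabilized by sending more jobs to a station without abandonment. Our constructions use nearly deterministic Erlang service times and do not cover networks with only exponential service.

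## 1 Introduction

A customer who has not yet ordered may walk out of a queue, while one who has paid will stay. Curtis, Grosof and Iravani [6] call a system with both kinds of stage a *hybrid-abandonment* system. They treat two exponential stations in tandem, raise the arrival rate to its critical value, and obtain an exponential limit for the scaled second queue. They propose extending the analysis to networks.

Any such extension must first locate the critical arrival rate. At the two extremes this is easy. With abandonment everywhere, the number of jobs is a Lyapunov function and the critical rate is infinite. With no abandonment, it is found by solving linear equations. One might expect a computable, if nonlinear, system of traffic equations to cover the cases in between.

We show that no such system exists once Erlang service times are allowed. Stability is undecidable (Theorem 2), and no algorithm can even approximate the critical arrival rate (Theorem 3). Our networks are countable Markov chains with rational data. They have one job class, no priorities, no blocking and no state-dependent routing.

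The mechanism is a resonance. Feed a regular stream of very impatient jobs to a nearly deterministic server. If the jobs are spaced slightly more than one service time apart, all are served. If they are spaced slightly less, every second job abandons. A small increase in input can therefore cause a large drop in output. We turn this effect into a cell with arbitrarily large negative gain, and show that networks of cells approximately obey any Skorokhod problem with negative drifts and nonnegative reflection coefficients (Theorem 1).

We then make the cells compute. Their true rates are not known exactly, so data is stored in differences between statistically identical cells. Positive recurrence concerns all initial states, so the computation must recover from arbitrary contents. Transience requires the computation to survive random fluctuations forever, which it does because its scale grows geometrically while its memory use grows slowly.

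### 1.1 Structure

Section 2 reviews earlier work, Section 3 gives the definitions, and Section 4 states the results. Sections 5.1–5.3 contain the probabilistic part of the proof. Sections 5.4–5.7 construct and analyze the computation, and Section 5.8 proves the two remaining theorems.

## 2 Prior Work

### 2.1 Single-Class Networks

Without abandonment, single-class networks are stable when every load is below one [8, 14, 15], and they have Brownian heavy-traffic limits [18]. Reed and Ward [17] and Huang and Zhang [13] obtain diffusion limits for networks with abandonment that is slow relative to service. Abandonment rates stay fixed in [6], as they do here. The classical examples of unexpected instability [4, 19] use several job classes.

### 2.2 Undecidability of Stability

Gamarnik [9] proved undecidability for constrained random walks and generalized priority policies. The closest result is that of Gamarnik and Katz [10], who treat multiclass priority networks from a given initial state. Their interarrival and service times are deterministic, and some buffers and service times have size zero. The same authors prove undecidability for the Skorokhod problem from a given initial state [11], and identify arbitrary initial states and randomness as the obstacles to going further. Baeumer and Kresin [1] recently proved undecidability of stationarity for signed Hawkes processes. None of these results covers single-class queueing networks.

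### 2.3 Borrowed Techniques

Lemma 1 is a form of the fluid stability argument [7, 8]. Lemma 3 adapts Hooper's recursive construction of mortal machines [12], whose use for global stability questions appears in [3]. The encoding of stacks by real numbers follows Siegelmann and Sontag [20]. Our clock is the three-dimensional spiral of Bernard and El Kharroubi [2], and a cyclic Skorokhod problem also serves as a clock in [11]. The diagrams below resemble Cottrell's inhibitory neural networks [5].

## 3 Model and Definitions

### 3.1 Hybrid-Abandonment Networks

A *network* has finitely many single-server first-come-first-served stations with unlimited waiting room. Station $j$ has Poisson external arrivals of rate $\lambda\alpha_j$ and Erlang service times. Each job waiting there leaves the network at rate $\theta_j\ge0$. Jobs in service do not abandon. A station with $\theta_j=0$ is *patient*. Served jobs are routed independently by a substochastic matrix of spectral radius less than one.

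The queue lengths and service phases form a Markov chain $X$, which is irreducible on the states reachable from the empty state. We write $|x|$ for the number of jobs in state $x$. The network is *stable* if $X$ is positive recurrent. Its *critical arrival rate* $\lambda^*$ is the supremum of the stable values of $\lambda$.

### 3.2 Diagrams and Paths

A *diagram* is a finite set of cells with drain rates $a_m>0$ and weights $w_{im}\ge0$, where $w_{mm}=0$. These numbers are affine functions, with rational coefficients, of a parameter $p\in[0,1/4]$. Cell $i$ is an *input* of $m$ if $w_{im}>0$. Two cells have the same *type* if they have the same drain rate and the same multiset of incoming weights.

We write $f[s,t]=f(t)-f(s)$.

**Definition 1 (Path).** An $(\eta,e)$-*path* on a time interval consists of functions $q_m,y_m,\ell_m$ and constants $\hat a_m,G_m$. The *content* $q_m\ge0$ is a right-continuous step function. The function $\ell_m$ is continuous, nondecreasing, and constant while $q_m>0$. The constants depend only on the type of $m$, and $|\hat a_m-a_m|,|G_m-1|\le\eta$. For all $s\le t$ in the interval:

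- **(P1)** $\big|q_m[s,t]+\hat a_m(t-s)-\sum_iw_{im}y_i[s,t]-\ell_m[s,t]\big|\le e$.
- **(P2)** $|y_m[s,t]-\ell_m[s,t]|\le\eta(t-s)+e$.
- **(P3)** If $m$ is nonempty on $(s,t)$, then $|y_m[s,t]|\le e$.
- **(P4)** If all inputs of $m$ are nonempty on $(s,t)$, then $|y_m[s,t]-G_m\ell_m[s,t]|\le e$.

Thus a cell sends extra flow to other cells while it is empty. It is essential that only (P2) has an error proportional to time.

We call $u_m=q_m-\ell_m$ the *net input*. The usual reflection formula reads
$$\ell_m[s,t]=\sup_{s\le v\le t}\big(-q_m(s)-u_m[s,v]\big)^+.\tag{1}$$

### 3.3 The Network of a Diagram

Choose rationals $\gamma\in(0,1/4)$ and $\sigma>0$ so that, for all $m$ and $p$,
$$\Gamma:=\frac{2+3\gamma}{24\gamma}\ \ge\ \sum_iw_{im},\qquad \sigma a_m\le\frac\gamma8 .$$
Let $\delta<\gamma/16$ be a small positive rational, and put $\delta'=2\delta/(1-2\delta)$. Replace each cell $m$ by seven stations.

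| Station | Mean service | Abandonment | Served jobs go to |
|---|---|---|---|
| source | $1$ | yes | the store |
| feeder | $1$ | yes | the store, with probability $\delta'\big(1-\sigma a_m-\sum_iw_{im}/(8\Gamma)\big)$ |
| store | $1-2\delta$ | no | filter 1 |
| filter 1 | $1-\delta$ | yes | the relay |
| relay | $2-\gamma$ | no | filter 2 |
| filter 2 | $4-\gamma$ | yes | filter 3 |
| filter 3 | $5$ | yes | the store of cell $m'$, with probability $\delta'w_{mm'}/\Gamma$ |

All other served jobs leave. Sources and feeders have external arrival rate $\lambda$, and no other station has external arrivals. All stations have the same number of Erlang phases, and all positive abandonment rates equal $\theta$. Only the routing depends on $p$.

## 4 Main Results

We begin with the general statement that networks realize diagrams.

**Theorem 1.** *Given a diagram and $\eta>0$, one can choose rational $\delta,\theta,\lambda_0$ and a number of Erlang phases so that the following holds for every $p\in[0,1/4]$ and $\lambda\ge\lambda_0$.*

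*There are constants $C,\hat a_m,G_m$ and processes $q,y,\ell$, with $q_m$ a fixed multiple of the number of jobs in store $m$. Start with at most $N$ jobs. Put $t_0=0$ if they are all in stores, and $t_0=CN$ otherwise. With probability tending to one as $N\to\infty$, uniformly in the initial state, for every $t\ge t_0$:*

1. *$(q,y,\ell)$ is an $(\eta,C(N+t)^{3/4})$-path on $[t_0,t]$ with constants $\hat a_m,G_m$;*
2. *at most $C(N+t)^{3/4}$ jobs are outside the stores at time $t$.*

The proof is in Section 5.3. Our main result applies it to one particular diagram.

**Theorem 2.** *Let $E$ be a recursively enumerable set of positive integers. There are an integer $B\ge5$, a rational $\lambda_0>0$, and networks $\mathcal N(p)$, $0\le p\le1/4$, with the following properties. The routing matrix is affine in $p$ with rational coefficients, and all other data are fixed rationals. For every $n\ge1$ and every $\lambda\ge\lambda_0$,*
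$$\mathcal N(B^{-n})\text{ is positive recurrent if }n\in E,\text{ and transient if }n\notin E.$$
*In particular, stability is undecidable for the networks of Section 3.1 with rational data.*

The proof is in Section 5.7. The last two results are proved in Section 5.8.

**Theorem 3.** *For no constant $F\ge1$ is there an algorithm that, given a network of Section 3.1 with rational data and $\lambda^*<\infty$, returns a rational number in $[\lambda^*/F,F\lambda^*]$.*

**Theorem 4.** *There is a transient network with 21 stations that becomes positive recurrent when one probability of routing to a patient station is increased at the expense of the exit probability.*

## 5 Proofs

Lemmas 1 and 2 give Theorem 1. Lemma 3 encodes membership in $E$ by a piecewise affine map. Lemmas 4–6 show that a suitable diagram iterates this map, and Lemma 7 shows that the diagram drains when $n\in E$.

### 5.1 A Halving Criterion

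In auxiliary networks we allow some stores to be *saturated*, meaning that they hold infinitely many jobs. The state records only the phase of such a store, and $|x|$ ignores it. In the empty state it is in its first phase.

**Lemma 1.** *Suppose that, for some $T$,*
$$\mathbb P_x\big(|X(t)|\le|x|/2\text{ for some }t\le T|x|\big)\to1\quad\text{as }|x|\to\infty .$$
*Then $X$ is positive recurrent. If $Z$ is a station's count of service completions or its cumulative idle time, there is a constant $z$ such that, uniformly for $|x|=O(M^{2/3})$,*
$$\mathbb P_x\Big(\sup_{t\le M}|Z(t)-zt|>M^{3/4}\Big)=O(M^{-10}).$$

*Proof.* Fix $r\ge1$. Stop at the first halving or at time $T|x|$, whichever comes first. Jobs enter at a bounded rate, so the stopped size divided by $|x|$ is bounded in $L^{2r}$. By the hypothesis, the stopped size has $L^r$ norm at most $3|x|/4$ for $x$ outside a finite set. Iteration and Minkowski's inequality show that the time to reach this set has $L^r$ norm at most $4T|x|$.

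From the finite set, the empty state is reached within unit time with probability bounded below. Repeated trials show that its hitting time has $L^r$ norm at most $C_r(1+|x|)$. This proves positive recurrence.

The growth of $Z$ is dominated by a Poisson process or by $t$. Its increment up to the hitting time therefore obeys the same moment bounds. The subsequent return cycles are i.i.d., and their lengths and increments have all moments. Markov's and Rosenthal's inequalities with large $r$ finish the proof. ∎

### 5.2 Flows Through a Cell

Let $F,R,D$ count service completions at filter 1, the relay and filter 3 of a cell. Let $I$ be the idle time of its store divided by $2\delta$.

In this subsection and the next, implied constants in coefficients of $t-s$ depend only on the diagram, $\gamma$ and $\sigma$. Those multiplying powers of $M$ or $N+t$ may depend on all parameters.

**Lemma 2.** *Given $\zeta>0$, one can choose $\delta$, $\theta$, the number of phases and $\lambda_0\ge1/(\zeta\delta)$ so that the following holds for $\lambda\ge\lambda_0$. From any state with at most $M$ jobs, with probability $1-O(M^{-10})$, every cell satisfies*
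$$\big|F[s,t]-\tfrac12(t-s)-\tfrac12I[s,t]\big|\le\Delta,\tag{2}$$
$$\big|D[s,t]-\tfrac18(t-s)-2\Gamma\big(R[s,t]-\tfrac12(t-s)\big)\big|\le\Delta,\tag{3}$$
$$D[s,t]\ge\tfrac18(t-s)-\Delta\tag{4}$$
*for all $s\le t\le M$, where $\Delta=\zeta(t-s)+O(M^{2/3})$. Some stores may be saturated.*

*Proof.* Consider the i.i.d. sequences of interarrival times, service times, patience times and routing decisions, and the successive idle periods of each source and feeder. We use finitely many functions of these variables, all with finite moments of every order. By Rosenthal's inequality, with probability $1-O(M^{-10})$, their partial sums up to index $CM$ stay within $M^{2/3}$ of their means. We may also assume that the initial residual services are at most $M^{2/3}$.

On this event each individual variable is $O(M^{2/3})$. In any interval, the number of completions at a station equals its busy time divided by its mean service time, up to $O(M^{2/3})$.

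*Faulty blocks.* A *fault* of the cell is a time interval of one of three kinds:

- a service that differs from its mean by more than $\delta^2$;
- an interarrival time at the source longer than $\delta^2$;
- a patience time at a filter longer than $\delta^2$, measured from the job's arrival.

We add one initial fault of length $O(M^{2/3})$, covering the residual services and the patience times of the initial jobs.

Cut time into blocks of length $H=\delta^{-1/2}$. A block is *faulty* if it or its predecessor meets a fault. A fault of length $v$ spoils blocks of total length at most $v+3H$. For fixed $\delta$, the mean of this cost per unit time tends to zero as the number of phases, $\theta$ and $\lambda$ tend to infinity. For interarrival times, for example, it is $\lambda(\delta^2+1/\lambda+3H)\exp(-\lambda\delta^2)$.

We can thus arrange that the number of faults and the total length of faulty blocks in $[s,t]$ are at most $\delta^2(t-s)+O(M^{2/3})$. The process $I$ grows at rate at most $1/(2\delta)$, and services that are not faults last at least $1/2$. Faulty blocks therefore contribute $O(\delta)(t-s)+O(M^{2/3})$ to each term in (2)–(4).

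*Blocks with side arrivals.* In a block that is not faulty, jobs leave the source $1+O(\delta^2)$ apart, and each keeps the store busy for at least $1-2\delta-\delta^2$. So $I$ grows by $O(1)$ between them. Hence $I,F,R,D$ grow by $O(1+v)$ on any subinterval of length $v$.

Arrivals to the store from the feeder or from other cells number $O(\delta)(t-s)+O(M^{2/3})$. Nonfaulty blocks containing such an arrival contribute $O(\delta H)(t-s)+O(M^{2/3})$.

*The remaining blocks.* Say that a stream has *period* $v$ if its jobs are spaced $v+O(\delta^2)$ apart. Suppose a station with mean service time $b$ is fed with period $v$. After a bounded delay:

- A filter emits period $v\lceil b/v\rceil$, because a job that is not taken into service within $\delta^2$ abandons.
- A patient station with $v<b$ emits period $b$.
- A patient station with $v>b$ emits period $b$ until it first empties. It is then *free*: it emits period $v$ and idles for $v-b+O(\delta^2)$ per job.

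In every case below, $b$ is at least $\delta/2$ away from the multiples of $v$, so the $O(\delta^2)$ terms do not affect these conclusions. Apart from a bounded total time, the block splits into boundedly many intervals. On each, one store row and one relay row of the following table apply.

| Mode | Consequence |
|---|---|
| store busy | $I$ is constant, and $F$ has period $2-4\delta$ |
| store free | $I$ grows at rate $1+O(\delta)$, and $F$ has period $1$ |
| relay busy | $R$, filter 2 and $D$ have periods $2-\gamma$, $6-3\gamma$, $6-3\gamma$ |
| relay free | $R$, filter 2 and $D$ have periods $2-4\delta$, $4-8\delta$, $8-16\delta$ |

The last row uses the fact that the relay cannot be free when it is fed with period $1$. Since
$$\frac1{6-3\gamma}-\frac18=2\Gamma\Big(\frac1{2-\gamma}-\frac12\Big)>0,$$
the relations (2)–(4) hold in such a block with error $O(1+\delta H)$. Summing over blocks gives the error $O(\sqrt\delta)(t-s)+O(M^{2/3})$. Choose $\delta$ small, and then the other parameters. ∎

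### 5.3 Networks Realize Diagrams

*Proof of Theorem 1.* Take $\zeta$ small, and work on the events in the proof of Lemma 2 for all $M=2^iN$, $i\ge0$.

**Part 1: Approximate rates.** A source or feeder has at most one idle period per service, of mean $1/\lambda$. It therefore completes $(1+O(1/\lambda))(t-s)+O(M^{2/3})$ jobs in $[s,t]$. Let $Q_m$ be the number of jobs in store $m$, whose service rate is $1+\delta'$. Counting arrivals and departures gives
$$\frac{Q_m[s,t]}{\delta'}=-\sigma a_m(t-s)+\sum_i\frac{w_{im}}\Gamma\Big(D_i[s,t]-\frac{t-s}8\Big)+I_m[s,t]+O(\zeta)(t-s)+O(M^{2/3}).\tag{5}$$
By (4) and the reflection formula,
$$I_m[s,t]\le(\gamma/8+O(\zeta))(t-s)+O(M^{2/3}).$$
By (2), the relay receives jobs at rate at most $\frac12+\frac\gamma{16}+O(\zeta)$. Its service rate exceeds $\frac12+\frac\gamma4$. So if it starts with $N'$ jobs, it holds at most $(N'-\gamma t/8)^++O(M^{2/3})$ at time $t$.

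At stations with abandonment, every waiting job arrived within the last $O(M^{2/3})$ time units. Taking $M$ comparable to $N+t$, we see that $O((N+t)^{2/3})$ jobs are outside the stores at any time $t\ge t_0$. This proves the second assertion. It also lets us replace $R$ by $F$ in (3), so for $s\ge t_0$,
$$D[s,t]=\tfrac18(t-s)+\Gamma I[s,t]+O(\zeta)(t-s)+O(M^{2/3}).\tag{6}$$

**Part 2: Exact rates.** Consider three auxiliary networks:

- (a) a source alone;
- (b) one cell with a saturated store;
- (c) cell $m$ together with its inputs, whose stores are saturated.

Each satisfies the hypothesis of Lemma 1. For (a) and (b) this follows from Part 1. For (c), apply (6) to the inputs, which have $I=0$. Then (5) shows that after time $t_0$ store $m$ has negative drift, and so drains to $O(N^{2/3})$ in time $O(N)$.

Let $r=1+O(1/\lambda)$ be the completion rate in (a). Let $\bar d$ be the rate of $D$ in (b). By (6), $\bar d=1/8+O(\zeta)$. Define
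$$q_m=\frac{Q_m}{\sigma\delta'},\qquad \ell_m=\frac{I_m}\sigma,\qquad y_m(t)=\frac{D_m(t)-\bar d\,t}{\sigma\Gamma},$$
$$\sigma\hat a_m=\frac{1-r}{\delta'}+1-r\Big(1-\sigma a_m-\sum_i\frac{w_{im}}{8\Gamma}\Big)-\bar d\sum_i\frac{w_{im}}\Gamma .$$
Then $\hat a_m=a_m+O(\zeta)$, and (6) gives (P2). In network (c), flow balance shows that $\ell_m$ has long-run rate $\hat a_m$. Write the long-run rate of $y_m$ as $G_m\hat a_m$. By (6), $G_m=1+O(\zeta)$. The law of the flows through cell $m$ in (c) depends only on its type, and hence so do both constants.

**Part 3: Comparison.** Fix an integer time $s\in[t_0,M]$. From time $s$, each source and feeder evolves as in (a). The stations following store $m$ evolve as in (b) until the first time $s'\ge s$ at which that store is empty. From time $s'$, cell $m$ evolves as in (c) for as long as the stores of its inputs are nonempty.

By Part 1, these comparisons start from states of size $O(M^{2/3})$. Apply Lemma 1 with the strong Markov property, and take a union bound over $s$ and then over $M=2^iN$. With probability tending to one, every comparison process follows its long-run rates to within $M^{3/4}$. Rounding a real time up to an integer costs $O(M^{2/3})$.

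The count leading to (5), now with the exact rate $r$, gives (P1). Comparison (b) gives (P3). For (P4), use (P3) before $s'$ and comparison (c) after $s'$. ∎

### 5.4 A Mortal Piecewise Affine Map

Distances are measured in the maximum norm.

**Lemma 3.** *Given $E$, there are an integer $B\ge5$, disjoint closed rational boxes $K_1,\dots,K_J\subset[-1,1]^d$, closed rational boxes $K_j^\circ\subset\operatorname{int}K_j$, a point $z^*$, a constant $\delta_1>0$, and affine maps $\Phi_j:K_j\to[-1,1]^d$ with coefficients rational and affine in $p$, such that the following holds for $p=B^{-n}$.*

*(a) If $n\in E$, there are $\nu_0$ and $\delta_0>0$ for which no sequence $z_0,\dots,z_{\nu_0}$ satisfies $z_\nu\in K_{j_\nu}$ and $|z_{\nu+1}-\Phi_{j_\nu}z_\nu|\le\delta_0$ throughout.*

*(b) If $n\notin E$ and $\rho\in(0,1)$, there is $c>0$ with this property. If $|z_0-z^*|\le\delta_1$, and $z_\mu\in K_{j_\mu}$ and $|z_{\mu+1}-\Phi_{j_\mu}z_\mu|\le c\rho^\mu$ for all $\mu<\nu$, then $z_\nu\in\bigcup_jK_j^\circ$.*

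*Proof.* Some counter machine, started with $n$ in its first counter and zero in the others, halts exactly when $n\in E$ [16]. We simulate it by a machine with finite control, finitely many infinite stacks, and one real register.

Write $|S|\le\infty$ for the number of consecutive 1's on top of a stack $S$. Each counter is stored in this way. The simulating machine can push $n$ ones in a single step. It stops if the register leaves $[-\frac12,\frac12]$ or an unexpected symbol appears.

**The program.** Two further stacks $S,S'$ exchange roles at every call and return. A call stack holds return addresses and the suspended states of the counter machine. The procedure $\mathrm{Test}(S,S')$, whose *argument* is $|S|$, is as follows.

1. Push a marker # on $S'$ and on every counter. Push $n$ ones on the first counter, and put the counter machine in its initial state.
2. While $|S|>0$: call $\mathrm{Test}(S',S)$; simulate one step, stopping everything if the counter machine halts; move a 1 from $S$ to $S'$.
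3. While $|S'|>0$: move a 1 from $S'$ to $S$; call $\mathrm{Test}(S',S)$; decrement every nonzero counter.
4. Set the register to zero. While the first counter is nonzero, decrement it and add $p$ to the register.
5. Pop the markers and return.

On every return into line 2 or 3, the machine stops if $|S|=0$. The main program repeatedly pushes a 1 on $S'$ and calls $\mathrm{Test}(S',S)$.

Let $T\le\infty$ be the halting time of the counter machine. By induction on $r$, a call with finite argument $r<T$ returns with all stacks restored, whatever lies deeper in them. Indeed, its subcalls have smaller arguments, and line 4 raises the register to at most $nB^{-n}\le1/5$. If $T$ is finite, a call with argument at least $T$, possibly infinite, stops the machine.

**Mortality.** Let $T<\infty$, and suppose that the run from some configuration is infinite. Every call made during the run has argument below $T$, and so returns. The run cannot reach the main program, whose arguments increase.

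Consider a call that was already in progress in the initial configuration. It must leave line 2, where the arguments of its subcalls increase, and line 3, where they are finite and decrease. It must leave line 4 because of the register. So the run contains infinitely many successive returns from such calls.

Let $r_i=|S|$ at the $i$th of these returns. The caller resumes with $|S'|=r_i$ and $|S|\ge1$. Lines 2 and 3 preserve $|S|+|S'|$, so $r_{i+1}\ge r_i+1$. If $r_i\ge1$, the caller also makes a call with argument at least $r_i-1$. For large $i$ this is a contradiction. Thus the machine stops from every configuration.

**The encoding.** Give the symbols the digits $1,3,\dots,B-2$, with the symbol 1 having digit $1$. Encode a stack with digits $d_1,d_2,\dots$ by $s=\sum_id_iB^{-i}$. The top digit $d_1$ corresponds to the interval $[d_1/B,(d_1+1)/B]$, and these intervals are disjoint. Pushes and pops are affine, and pushing $n$ ones is the map $s\mapsto ps+(1-p)/(B-1)$.

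Use one more coordinate for the register and one for the control state, assigning disjoint intervals to the states. Each nonstopping combination of control state and top symbols defines a box $K_j$, in which the register ranges over $[-\frac12,\frac12]$. The map $\Phi_j$ performs the corresponding step and sets the control coordinate to the center of its new interval.

If (a) failed, compactness would give an infinite exact orbit in $\bigcup K_j$. Decode each stack coordinate by reading digits until a gap between digit intervals is met, and fill the rest with #. This decoding commutes with the steps of the orbit. We obtain an infinite run, contradicting mortality.

For (b), let $z^*$ encode the start of the main program, with register zero and all stacks filled with #. This run is infinite. Its codes stay a distance from the box boundaries that is bounded below independently of $n$. Shrink the boxes by half that distance to obtain the $K_j^\circ$.

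A call with argument $r$ takes at least $2^r$ steps and raises the stacks by $O_n((r+1)^2)$. So the height of a stack above its initial level satisfies $0\le H_\mu=O_n(\log^2(\mu+2))$ at step $\mu$. Between steps $\mu$ and $\nu$, an error in its coordinate is multiplied by $B^{H_\mu-H_\nu}$. Errors in the other coordinates are not amplified. As long as $z_\mu$ follows the boxes of the true run, the error in each coordinate is therefore at most $\delta_1+c\sum_\mu\rho^\mu B^{H_{\mu+1}}$. The series converges, and (b) follows by induction for small $\delta_1$ and $c$. ∎

### 5.5 The Diagram

The diagram has a small rational parameter $\varepsilon\le1/2$. All constants chosen in this subsection are independent of $p$ and $\varepsilon$.

**The circuit.** We first build an acyclic circuit of *memory*, *hidden* and *output* cells. Given values $g_m\in[0,7]$ at the memory cells, the other values are
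$$g_m=\Big(b_m-\sum_iw_{im}g_i\Big)^+,\tag{7}$$
where $b_m$ is a rational *bias*. From a value $g$ bounded by $C$, one cell produces $C-g$. Hence any nonnegative function formed by rational affine combinations, positive parts and minima is the value of some hidden cell.

The memory cells are $X_k^\pm$, for $0\le k\le d$, and $X^f$. Their values encode a vector $x$ and a flag $f$ by
$$x_k=g(X_k^+)-g(X_k^-),\qquad f=g(X^f)-1 .$$
Define the polytopes
$$\mathcal K_j=\{x_0(1,z):\tfrac12\le x_0\le\tfrac32,\ z\in K_j\},\qquad \mathcal K_j^\circ=\{x_0(1,z):\tfrac34\le x_0\le\tfrac54,\ z\in K_j^\circ\}.$$
Let $V_j(x)$ and $V_j^\circ(x)$ be the sums of the violations of their defining inequalities. Define matrices by
$$A_j(1,z)=(1+\varepsilon^2)(1,\Phi_jz)\quad(1\le j\le J),\qquad A_0=-\sum_{j\ge1}A_j.$$
Note that $|A_jx|\le2$ on $\mathcal K_j$. Put $c_0=-\Lambda$, $c_j=2-\Lambda V_j$ for $j\ge1$, and
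$$\varphi(x,f)=\Big(3+x_0-\Lambda\min_jV_j^\circ(x)-\Lambda(2-f)^+\Big)^+ .$$
Choose $\Lambda$ so large that $c_j\le-1-|A_jx|$ on $\mathcal K_i$ for $i\ne j$, and that $\varphi=0$ whenever $f\le1$ or $x\notin\bigcup\mathcal K_j$. Then $\varphi\le9/2$.

Next add hidden cells $Z_{jk}^\pm$, called *gates*, for $0\le j\le J$ and $0\le k\le d$. Let $W$ exceed all entries of the matrices in absolute value. Gate $Z_{jk}^\pm$ receives:

- weight $W\pm(A_j)_{kl}/2$ from $X_l^+$ and weight $W\mp(A_j)_{kl}/2$ from $X_l^-$, for each $l$;
- weight $1$ from a hidden cell with value $b^*-c_j-W\sum_l(g(X_l^+)+g(X_l^-))$, where $b^*$ is a large constant;
- for each $(j',k')\ne(j,k)$, a copy of each weight that $Z^+_{j'k'}$ receives from memory.

Each copied weight comes from a new *padding* cell with bias $1$ and no inputs in the circuit, which feeds both of $Z_{jk}^\pm$ equally. All gates now have the same multiset of incoming weights and the same total padding weight $W^*$. With bias $b^*+W^*$, the value of $Z_{jk}^\pm$ is $(c_j\mp(A_jx)_k/2)^+$.

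The output cells $U_k^\pm$ and $U^f$ have bias $5$. Cell $U_k^\pm$ receives weight $1$ from each $Z_{jk}^\pm$. Cell $U^f$ receives weight $1$ from a hidden cell with value $5-\varphi$.

Finally, *linearize* (7) by deleting biases and positive parts. Because $\sum_{j\ge0}A_j=0$, the linearized input to $U_k^\pm$ is the same function of the memory values for all $k$ and both signs, and it does not depend on $p$ or $\varepsilon$. Add a hidden cell whose linearization is the negative of this function, and feed it to every $U_k^\pm$ with weight $1$. Give it bias $-1$, so that its value is always zero. Do likewise for $U^f$. The circuit then has three properties.

- **(C1)** The value of $U^f$ is $\varphi(x,f)$.
- **(C2)** If $x\in\mathcal K_j$, the expression inside the positive part in (7) is at least $1$ for the cells $Z_{jk}^\pm$ and $U_k^\pm$, and at most $-1$ for all other gates.
- **(C3)** The linearized input to every output cell is zero.

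**Second biases.** Close the loop by feeding each output to the corresponding memory cell with weight $1$. Every cell will be evaluated twice per clock cycle. The first pass computes (7). The second uses a bias $b_m'$ and clears what the first left behind.

Write $\beta_m=b_m^++b_m'$. Memory cells have $(b_m,b_m')=(7,6)$. For hidden cells choose successively
$$b_m'\ge|b_m|+1+\sum_iw_{im}\beta_i,\tag{8}$$
using one value for all gates and one for all padding cells. Suppose numbers $t_m$ satisfy
$$t_m=b_m+b_m'-\sum_iw_{im}t_i\qquad\text{for all hidden }m.\tag{9}$$
By (C3), the input $\sum_iw_{im}t_i$ to an output cell is a constant $\chi_m\ge0$, whatever the $t_i$ at the memory cells. It is the same for all $U_k^\pm$ and does not depend on $p$ or $\varepsilon$. Put $b_m'=\chi_m+1$ for output cells. Sums as in (7)–(9) always run over circuit cells only.

**The clock.** Arrange the circuit in layers $1,\dots,L$, with $L\ge4$. Memory is layer $1$, the gates are layer $L-1$, and the outputs are layer $L$. All weights except those closing the loop go to higher layers. Put $h=1/(L+1)$ and $P=2L+1$, and complete the diagram as follows.

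- Add *clock cells* $1,2,3$ with drain rate $1$ and $w_{13}=w_{21}=w_{32}=2$. Cell $3$ also receives weight $\varepsilon$ from $U^f$.
- Add *pulse cells* $\pi_1,\dots,\pi_P$ with drain rate $1$. Cell $\pi_P$ receives weight $3-h$ from cell $1$. For $j<P$, cell $\pi_j$ receives weight $(3-h)/h$ from $\pi_{j+1}$.
- Give all circuit cells a drain rate $a$ so large that $|b_m|,|b_m'|\le ah/4$. A cell $m$ in layer $i$ receives weight $(a-b_m')/h$ from $\pi_i$ and weight $(2a-b_m)/h$ from $\pi_{i+L+1}$. Both weights exceed $2a$.

The cells $X_k^\pm$ all have one type, as do the gates, and as do the $U_k^\pm$. Denote their constants in (P4) by $G_X,G_Z,G_U$.

### 5.6 Dynamics of the Diagram

Consider an $(\eta,e)$-path with $\eta=\varepsilon^3$ and $\varepsilon$ small. From now on, implied constants do not depend on $p$, $\varepsilon$, $e$ or the path. A process *grows at rate* $v$ on an interval if its increment over each subinterval $[s,t]$ is $v(t-s)+O(e)$. Bounds on rates are read in the same way.

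Formula (1), with (P1) and (P2), gives three facts, in which $c>0$ is any fixed constant.

- All of $q,y,\ell$ have rates $O(1)$.
- If the net input has rate at least $c$ on an interval, the cell is nonempty there after the first $O(e)$ time units.
- If the net input has rate at most $-c$ from time $s$, then $q_m(t)\le(q_m(s)-c(t-s))^++O(e)$.

In the last case we say that the cell *idles* once it has emptied. Its content then stays $O(e)$, and $\ell_m$ grows at minus the rate of its net input. Throughout this subsection we assume $e\le\varepsilon^3\tau$ for every clock amplitude $\tau$ that occurs.

**Lemma 4.** *Suppose cell $1$ is empty at time $s$, and let $\tau=q_2(s)+q_3(s)$. Then cell $1$ idles until the first time $s'\ge s$ at which cell $2$ is empty. Cell $3$ is nonempty on $[s+O(e),s']$, and*
$$s'-s=q_2(s)+O(\varepsilon\tau),\qquad q_3(s')=\tau+O(\varepsilon\tau).$$
*The same holds after a cyclic relabeling.*

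*Proof.* The input from $U^f$ changes rates by $O(\varepsilon)$. While cell $2$ is nonempty, cell $1$ idles, and $\ell_1$ grows at rate $1+O(\varepsilon)$. Cell $3$ then fills at rate $1+O(\varepsilon)$, and is nonempty after a time $O(e)$. So cell $2$ drains at rate $1+O(\varepsilon)$. ∎

Thus cells $1,2,3$ idle in turn, in three *phases* of nearly equal length. *Cycle* $\nu$ begins at the time $T_\nu$ when phase 1 begins, and has amplitude $\tau_\nu=q_2(T_\nu)$. We have $\tau_{\nu+1}=(1+O(\varepsilon))\tau_\nu$.

Writing $\tau=\tau_\nu$, call the cycle *regular* if the following hold.

- **(R1)** After time $T_\nu+\tau$, cell $\pi_j$ first empties at a time $s_j=T_\nu+(1+jh+O(\varepsilon))\tau$. It idles until $s_{j+1}$, where $s_{P+1}=T_{\nu+1}$. It is otherwise nonempty, except for a time $O(e)$ after idling.
- **(R2)** A circuit cell in layer $i$ is nonempty except in two *windows* of length $h\tau/2$, ending at $s_i$ and $s_{i+L+1}$, and for a time $O(e)$ after each. All its inputs are nonempty inside its windows. We write $g_m\tau$ and $g_m'\tau$ for the growth of $\ell_m$ in the two windows.
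- **(R3)** Each circuit cell has content $O(e)$ at the end of its second window, in this cycle and in the previous one. The memory values $g_m$ lie in $[\frac12,7]$, and the other $g_m$ are within $O(\varepsilon)$ of the values computed from them by (7).
- **(R4)** Each output has $g_m+g_m'=6+O(\varepsilon)$. The value of its memory cell in the next cycle is $1+g_m+O(\varepsilon)$.

In a regular cycle all contents are $O(\tau)$.

**Lemma 5.** *Suppose a cycle begins with all contents at most $C_0\tau$. If $\varepsilon$ is small in terms of $C_0$, then after a number of cycles bounded in terms of $C_0$, all cycles are regular.*

*Proof.* Over a bounded number of cycles, the amplitude is nearly constant and the contents remain $O(\tau)$.

We prove (R1) for $j=P,\dots,1$ in turn. Cell $\pi_j$ fills at rate at least $1$ while its input idles, and otherwise drains at rate $1+O(\eta)$. Between two successive times at which its input starts to idle, its net input is $(3-h)\tau-3\tau+O(\varepsilon\tau)$. So it empties within boundedly many cycles, and has content $O(e)$ at such a starting time. From then on, it empties $h\tau+O(\varepsilon\tau)$ before each starting time.

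Now consider the interval between two successive window ends of a circuit cell $m$. Let $b$ be $b_m$ or $b_m'$, according as the later window is a first or a second window. The interval opens with a pulse, during which $m$ fills at rate at least $a/2$. Over the whole interval, the pulse and the drain contribute $-b\tau+O(\varepsilon\tau)$. Circuit inputs contribute at rate at least $-O(\eta)$. Since $|b|\le ah/4$, the cell is nonempty from $O(e)$ after the start until the window opens. Windows of different layers are separated by at least $h\tau/3$. This proves (R2).

Let $r\tau$ and $\tilde r\tau$ be the contents at the two ends of the interval, and let $\tilde g_m\tau$ be the growth of $\ell_m$ in the closing window. Each circuit input $i$ has exactly one window in the interval, with growth $\tilde g_i\tau$. Then
$$\tilde r-\tilde g_m=r+\sum_iw_{im}\tilde g_i-b+O(\varepsilon),\qquad \tilde r\tau=O(e)\ \text{ if }\tilde g_m>0.\tag{10}$$
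In particular,
$$\tilde g_m=\Big(b-r-\sum_iw_{im}\tilde g_i\Big)^++O(\varepsilon)\le b^++O(\varepsilon).\tag{11}$$

Let $r_{\rm old}$ and $r_{\rm new}$ be the normalized contents at the ends of two successive second windows. We claim that eventually
$$r_{\rm new}-g_m'\le r_{\rm old}-1+O(\varepsilon).\tag{12}$$
Given (12), the content falls by at least $\tau/2$ per cycle until $g_m'>0$. From then on $g_m'>0$ in every cycle, so the content is $O(e)$ at the end of every second window. We then call the cell *cleared*.

For hidden cells, (12) follows by adding the two instances of (10) and using (8) and (11). Once these cells are cleared, the totals $g_m+g_m'$ satisfy (9) up to $O(\varepsilon)$. An output cell then has
$$r_{\rm new}-g_m-g_m'=r_{\rm old}-6+O(\varepsilon),\qquad g_m\le5+O(\varepsilon).$$
This gives (12), and after clearing it gives $g_m+g_m'=6+O(\varepsilon)$.

Finally, let $m$ be a memory cell fed by the output $i$. It receives $6+O(\varepsilon)$ per cycle against biases totaling $13$. Also $g_m\le7-g_i'+O(\varepsilon)\le6+O(\varepsilon)$, where $g_i'$ belongs to the previous cycle. To obtain (12), note that its input in the second interval is $g_i\le5+O(\varepsilon)$ against the bias $6$, while its content does not increase over the first interval by more than $O(\varepsilon\tau)$. After all cells are cleared, (11) with $r=O(e/\tau)$ gives the rest of (R3) and (R4). ∎

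Let $x_\nu$ and $f_\nu$ be encoded by the memory values of cycle $\nu$, and put $\xi_\nu=\tau_\nu x_\nu$.

**Lemma 6.** *In regular cycles,*
$$f_{\nu+1}=\varphi(x_\nu,f_\nu)+O(\varepsilon),\qquad \frac{\tau_{\nu+1}}{\tau_\nu}=1+3\varepsilon\big(\varphi(x_\nu,f_\nu)-4\big)+O(\varepsilon^2).\tag{13}$$
*If $x_\nu\in\mathcal K_j$, then with $\kappa=G_XG_ZG_U=1+O(\varepsilon^3)$,*
$$\xi_{\nu+1}=\kappa A_j\xi_\nu+O(e).\tag{14}$$

The point of (14) is that it has no error proportional to $\tau_\nu$.

*Proof.* The first relation follows from (C1), (R3) and (R4).

Let $g,g'$ belong to $U^f$. We follow the clock up to errors $O(\varepsilon^3\tau)$. Cell $3$ holds $\tau$ after phase 1. In phase 2 it receives a further $\varepsilon g\tau$, so phases 2 and 3 both last $(1+\varepsilon g)\tau$. In phase 3 it receives $\varepsilon g'\tau$ while idling, so $\ell_3$ grows by $(1+\varepsilon g-\varepsilon g')\tau$. Cell $2$ therefore ends the cycle with $(1+\varepsilon g-2\varepsilon g')\tau$. Substituting $g=\varphi+O(\varepsilon)$ and $g'=6-g+O(\varepsilon)$ completes (13).

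For (14), call two cells *twins* if their names differ only by a sign. Let $\xi,\psi_i,\upsilon$ be the vectors of differences between twins in the growth of $\ell$ during the first window, for the memory cells, the gates $Z_{i\cdot}^\pm$ and the outputs respectively. Primes denote the second window.

By (R2), (P3) and (P4), the signal $y_m$ of a circuit cell grows in each window by $G_m$ times the growth of $\ell_m$, and is constant between windows, all up to $O(e)$. Subtract (P1) for two twins, between two window ends at which both have content $O(e)$. Their drain terms, pulses and other equally weighted common inputs cancel exactly. The following equalities therefore hold up to $O(e)$.

Over a whole cycle, (R3) gives
$$\psi_i+\psi_i'=-G_XA_i(\xi+\xi'),\qquad \upsilon+\upsilon'=-G_Z\sum_{i=0}^J(\psi_i+\psi_i')=0 .$$
By (C2) and (10), the gates $Z^\pm_{jk}$ and the outputs $U_k^\pm$ idle in their first windows, and no other gate does. Hence
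$$\psi_j=-G_XA_j\xi,\qquad \upsilon=-G_Z\psi_j .$$
Memory cells idle in the first window of the next cycle, so $\xi_{\nu+1}=-G_U\upsilon'=G_U\upsilon$. Combining these gives (14). ∎

Put $z_\nu=(\xi_{\nu,1},\dots,\xi_{\nu,d})/\xi_{\nu,0}$. The unknown factor $\kappa$ cancels in this ratio, so (14) gives
$$z_{\nu+1}=\Phi_jz_\nu+O(e/\tau_\nu).\tag{15}$$

### 5.7 Undecidability

**Lemma 7.** *For all sufficiently small $\varepsilon$, the following holds for every $n\in E$, with $p=B^{-n}$. There are $T,c>0$ such that every $(\varepsilon^3,e)$-path on $[0,TV]$ with $\sum_mq_m(0)\le V$ and $e\le cV$ has $\sum_mq_m(t)\le V/2$ for some $t\le TV$.*

*Proof.* By scaling, take $V=1$, and assume $e\le\varepsilon$. We choose constants $T_*$ and $\varsigma$, in that order, before $\varepsilon$ and independently of $n$.

**Case 1: The clock stays small.** Suppose that whenever a clock cell is empty during $[0,T_*]$, all clock contents are at most $\varsigma$. While all three are nonempty, they drain at rate $1+O(\varepsilon)$. So on $[2,T_*]$ they are $O(\omega)$, where $\omega=\varsigma+\varepsilon T_*$.

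In this case, read rates with additive error $O(\omega)$. Solving the three equations (P1) for the clock, with (P2), shows that $\ell_1,\ell_2,\ell_3$ all have rate $1/3$.

By (1), if a cell's net input has rate at most a fixed negative constant from some bounded time on, then its content is $O(\omega)$ from a later bounded time on. The bounds on these times do not depend on $T_*$, $\varsigma$ or $\varepsilon$. Apply this observation successively:

1. The cells $\pi_P,\dots,\pi_1$ have net input rate $-h/3$, so their processes $\ell$ acquire rate $h/3$.
2. Pulses and drain then give each circuit cell the rate $-(b_m+b_m')/3$, so $\ell_m$ has rate at most $\beta_m/3$. By (8), hidden cells have net input rate at most $-1/3$.
3. Once the hidden cells have drained, their increments of $\ell$ satisfy (9) with the biases multiplied by $(t-s)/3$. The outputs therefore have net input rate $-2$.
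4. The memory cells then have net input rate $-13/3+2$.

Take $T_*$ beyond all these times. The total content at time $T_*$ is $O(\omega)$, which is below $1/2$ for small $\varsigma$ and $\varepsilon$.

**Case 2: The clock starts.** Otherwise, at some time in $[0,T_*]$, one clock cell is empty and another exceeds $\varsigma$. By Lemma 4, a cycle soon begins with $\tau\ge\varsigma/2$ and all contents at most $C_0\tau$, where $C_0$ does not depend on $n$ or $\varepsilon$. By Lemma 5, the cycles become regular.

By (13), $f_{\nu+1}>1$ forces $\varphi(x_\nu,f_\nu)>0$, and hence $x_\nu\in\bigcup\mathcal K_j$. If this happened for $\nu_0+1$ consecutive cycles, (15) would contradict Lemma 3(a) for small $e$. So $f_\nu\le1$ after boundedly many cycles.

From then on $\varphi=0$ and $f=O(\varepsilon)$, and each cycle multiplies the amplitude by at most $1-\varepsilon$. Since all contents are $O(\tau_\nu)$, their sum falls below $1/2$.

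The number of cycles used is bounded in terms of $n$ and $\varepsilon$. This bounds the elapsed time from above and the amplitudes from below, which determines $T$ and $c$. ∎

*Proof of Theorem 2.* Fix $\varepsilon$ small enough for Lemma 7 and for Part 2 below. The choice does not depend on $n$. Let $\mathcal N(p)$ and $\lambda_0$ be given by Theorem 1 with $\eta=\varepsilon^3$. Fix $p=B^{-n}$ and $\lambda\ge\lambda_0$.

**Part 1: Positive recurrence when $n\in E$.** Start with $N$ jobs. With probability tending to one, the conclusion of Theorem 1 holds and there are $O(N)$ jobs at time $t_0$, where the constant may now depend on the network. Over a horizon of order $N$, the error $e$ is of order $N^{3/4}$. A fixed number of applications of Lemma 7 therefore brings the number of jobs in stores below $N/4$ within a time of order $N$. Only $o(N)$ jobs are elsewhere, so Lemma 1 applies.

**Part 2: Transience when $n\notin E$.** Choose memory values $g_m^*\in[2,5]$ encoding $x=(1,z^*)$ and $f=4$. Start with jobs only in stores, with the following contents, rounded to whole jobs.

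| Cell | Initial content |
|---|---|
| clock cell $2$ | $N$ |
| clock cells $1,3$ and $\pi_P$ | $0$ |
| $\pi_j$ with $j<P$ | $(1+jh)N$ |
| memory cell $m$ | $(a(1+h)-g_m^*)N$ |
| other circuit cell $m$ in layer $i$ | $(a(1+ih)-b_m)N$ |

This state is reachable from the empty state. For large $N$, the event of Theorem 1 has positive probability, and we work on it.

A cycle of amplitude $N$ begins at time zero. The pulses occur as in (R1), the memory values are $g_m^*+O(\varepsilon)$, and (10) holds with $r=0$ for the first windows of the other circuit cells. Twins outside memory start with equal contents. So the proofs of Lemmas 5 and 6 apply from this first cycle on, with time zero replacing the previous window ends. For small $\varepsilon$ we have $|z_0-z^*|\le\delta_1$.

We prove by induction that
$$x_\nu\in\bigcup_j\mathcal K_j^\circ,\qquad f_\nu\ge2,\qquad \xi_{\nu,0}\ge(1+\varepsilon^2/2)\,\xi_{\nu-1,0},\tag{16}$$
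where the last condition is omitted for $\nu=0$.

Assume (16) through cycle $\nu$. The amplitudes are comparable to the geometrically growing numbers $\xi_{\mu,0}$, so $N+T_\nu\le C_\varepsilon\tau_\nu$. On $[0,T_\nu+10\tau_\nu]$, which covers this cycle and the next, Theorem 1 gives an error $e$ with
$$e/\tau_\nu\le C'N^{-1/4}\rho^\nu,\qquad \rho=(1+\varepsilon^2/2)^{-1/4},$$
where $C'$ does not depend on $N$ or $\nu$. For large $N$ this is below $\varepsilon^3/2$, and the error in (15) is below the tolerance $c\rho^\nu$ of Lemma 3(b). Hence $z_{\nu+1}\in\bigcup K_j^\circ$.

By (16), $\varphi(x_\nu,f_\nu)=3+x_{\nu,0}$. Equations (13) and (14) now give $f_{\nu+1}\ge2$ and
$$\xi_{\nu+1,0}=\big(1+\varepsilon^2+O(\varepsilon^3)\big)\xi_{\nu,0},\qquad x_{\nu+1,0}-1=(1-3\varepsilon x_{\nu,0})(x_{\nu,0}-1)+O(\varepsilon^2).$$
The last quantity is at most $(1-2\varepsilon)/4+O(\varepsilon^2)\le1/4$ in absolute value. This proves (16) for $\nu+1$.

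Throughout cycle $\nu$, the clock cells hold a total of $(1+O(\varepsilon))\tau_\nu$, and $T_\nu\to\infty$. So with positive probability the network never empties, and it is transient.

Taking $E$ to be a recursively enumerable set that is not recursive gives undecidability. ∎

### 5.8 The Critical Arrival Rate and a Small Example

*Proof of Theorem 3.* Take $E$ nonrecursive, and choose an integer $k>F$. Add to $\mathcal N(B^{-n})$ a separate patient station with arrival rate $\lambda$ and exponential service rate $k^2\lambda_0$. By Theorem 2, the resulting network has $\lambda^*=k^2\lambda_0$ if $n\in E$, and $\lambda^*\le\lambda_0$ otherwise. Comparing the algorithm's output with $k\lambda_0$ would decide $E$. ∎

*Proof of Theorem 4.* Use three cells with $w_{13}=w_{21}=w_{32}=3$ and drain rates $(1,v,1)$, where $v=1-13p/5$. Apply Theorem 1 with small $\eta$. Lowering $v$ only increases the routing probability from feeder 2 to store 2.

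While all three cells are nonempty, they all drain. Once one is empty, the proof of Lemma 4 shows that they idle in turn. In the three phases, the filling rates are $2$, $3v-1$ and $3-v$, and the draining rates are $v$, $1$ and $1$, up to $O(\eta)$. Each cycle therefore multiplies the amplitude by
$$\frac{2(3v-1)(3-v)}v+O(\eta+e/\tau).$$

At $v=1$ the main term is $8$. Starting with a large content in cell 2 alone, the amplitudes grow geometrically, so $e/\tau$ stays small forever on the event of Theorem 1. The network is transient.

At $v=7/20$ the main term is $53/70$. From any state with $N$ jobs, the contents fall below any fixed fraction of $N$ within a time of order $N$, with probability tending to one. Lemma 1 gives positive recurrence. ∎

## 6 Conclusion

For single-class networks with Erlang service, stability is easy to determine when jobs abandon everywhere or nowhere, and undecidable when they abandon at some stations only. A heavy-traffic theory for all such networks must therefore take the critical point as given, since no algorithm can locate it from the primitives.

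The network of Theorem 2 is large, and our cells need many Erlang phases. It would be useful to know how few phases suffice, and which restrictions on routing or service variability make the critical arrival rate computable.
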